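\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\B}{\mathbb B}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cA}{\mathcal A}
\newcommand{\cT}{\mathcal T}
\newcommand{\T}{{\mathrm T}}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}

\title{\bf Logistic quasi-likelihood inference for general time series models without tail regularity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Wang, Qiao, Li and Tong (2025) proved that the logistic quasi-maximum likelihood estimator (LQMLE) is asymptotically normal when the innovations are symmetric with finite variance. We determine its asymptotic distribution under a first moment alone, with no symmetry, regular variation or mixing. Conditionally on the order statistics of the innovations, the estimation error behaves like a sum of independent vectors. For parameters that do not depend on the scale of the innovations, the theory extends to infinite means. When the volatility identifies these parameters, the LQMLE is consistent if and only if the truncated first absolute moment is slowly varying, and whenever it is consistent a resampling test with no tuning parameter has asymptotically exact size. By contrast, the usual $t$-statistic is asymptotically standard normal if and only if the innovations are in the domain of attraction of the normal law. For the scale itself, no consistent confidence bound is valid for all laws with finite mean. The assumptions are verified for DAR, GARCH and ARMA-GARCH models.
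\end{abstract}

\section{Introduction}

Many models for economic and financial time series specify a conditional location and a conditional scale,
\begin{equation}\label{model}
y_t=g(Y_{t-1},\theta)+\sigma(Y_{t-1},\theta)\eta_t,\qquad t\in\mathbb Z.
\end{equation}
Here $Y_{t-1}=(y_{t-1},y_{t-2},\dots)$, $\theta\in\R^d$, and the $\eta_t$ are i.i.d., each independent of the past of the series. Building on Wooldridge (2020), Wang et al.\ (2025) estimate $\theta$ by maximizing a logistic quasi-likelihood. With $F$ the standard logistic distribution function, put
\[
k(x)=2F(x)-1=\tanh(x/2),\qquad h(x)=xk(x).
\]
For symmetric innovations normalized by $\E h(\eta_t)=1$, they prove that this LQMLE is strongly consistent. Their main result, Theorem 2, gives $\sqrt n$-asymptotic normality when also $\E\eta_t^2<\infty$. The second moment is needed because the scale score $h-1$ is unbounded. Their distribution theory and tests therefore leave out the $t_2$ and stable innovations that motivate the method.

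Quasi-likelihood scores with infinite variance have been studied mostly for the Gaussian QMLE of GARCH models. Berkes and Horv\'ath (2003) relate its rate to the moments of the innovations. Hall and Yao (2003) obtain limit laws and a subsample bootstrap when the squared innovations lie in a domain of attraction. Mikosch and Straumann (2006) derive stable limits for martingale transforms under regular variation and mixing, and Arvanitis and Louka (2016) treat normal limits with infinite variance. All these limit laws need a regular tail. For a general tail there may be no deterministic normalization with a nondegenerate limit. One can instead change the estimator, as in Berkes and Horv\'ath (2004), Fan et al.\ (2014) and Hill (2015), and this can improve the rate. Our subject is the LQMLE itself.

We condition on the order statistics of the innovations. LePage and Podg\'orski (1996) used this idea for permutation inference in regression without second moments; see also Aue et al.\ (2008), Cavaliere et al.\ (2016) and Cavaliere and Georgiev (2020). The obstacle in \eqref{model} is that the regressors in the score are nonlinear functions of the past innovations, so rearranging the innovations changes the design. We show that ergodicity and a second moment of the design are enough to replace it by independent copies. This decoupling result (Lemma \ref{decouple}) places no condition on the innovation law. It leads to four contributions.

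\textit{First}, we prove a conditional limit theorem for the LQMLE under a first moment, without symmetry (Theorem \ref{main}). It contains Theorem 2 of Wang et al.\ (2025).

\textit{Second}, for scale-free parameters we allow an infinite mean. We find a necessary and sufficient condition for consistency, and prove the limit theorem whenever it holds (Theorem \ref{infinite}). Cauchy innovations are covered.

\textit{Third}, we characterize the laws with finite mean for which $\sqrt n$-consistency, asymptotic normality and the $t$-test survive (Theorem \ref{iff}).

\textit{Last}, we give a test for scale-free parameters that is asymptotically exact over the whole range just described (Theorem \ref{boot}). The restriction to such parameters cannot be dropped (Proposition \ref{imposs}).

Section \ref{method} states the results, Section \ref{appl} treats specific models, and Section \ref{concl} discusses the limits of the theory. The proofs follow in the Supplementary Materials.

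\textbf{Notations.} Sums without limits run over $1\le t\le n$, and $\cF_t=\sigma(y_s:s\le t)$. Norms are Euclidean, a bar with index $n$ denotes a sample mean, and $C$ is a constant that may change. Let $\cE_n$ be generated by the order statistics of $\eta_1,\dots,\eta_n$. We write $U_n\approx U_n'$ if the bounded Lipschitz distance between the conditional laws of $U_n$ and $U_n'$ given $\cE_n$ tends to zero in probability. This relation survives adding $o_p(1)$ to either side, adding an $\cE_n$-measurable vector to both, and multiplying both by an $\cE_n$-measurable $O_p(1)$ factor. By Jensen's inequality it implies the same relation for smaller $\sigma$-fields, including the trivial one.

\section{Methodology}\label{method}
\subsection{Logistic QMLE with Asymptotics}

Let $\theta_0\in\Theta$ be the true value, and write $g_t(\theta)=g(Y_{t-1},\theta)$ and $\sigma_t(\theta)=\sigma(Y_{t-1},\theta)$. The residual is
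\[
\eta_t(\theta)=r_t(\theta)\eta_t-\tau_t(\theta),\qquad
r_t(\theta)=\frac{\sigma_t(\theta_0)}{\sigma_t(\theta)},\qquad
\tau_t(\theta)=\frac{g_t(\theta)-g_t(\theta_0)}{\sigma_t(\theta)}.
\]
Let $\rho(x)=2\log\cosh(x/2)$, so that $\rho'=k$. Up to a constant, the logistic log quasi-likelihood of $y_t$ is $\ell_t(\theta)=-\log\sigma_t(\theta)-\rho(\eta_t(\theta))$. A tilde means that $y_0,y_{-1},\dots$ have been replaced by initial values. The LQMLE is
\[
\wh\theta_n=\arg\max_{\theta\in\Theta}\sum\wt\ell_t(\theta).
\]

\begin{assumption}\label{A1}
$\Theta$ is compact, $\{y_t\}$ is strictly stationary and ergodic, $g$ and $\sigma$ are continuous in $\theta$, and $\sigma_t(\theta)\ge\underline\sigma>0$. If $r_t(\theta)=1$ and $\tau_t(\theta)=0$ a.s., then $\theta=\theta_0$.
\end{assumption}

\begin{assumption}\label{A2}
For some $\iota>0$ and $\gamma\in(0,1)$, $\E\{\sup_\Theta|g_t|^\iota+\sigma_t^\iota(\theta_0)+|\eta_t|^\iota\}<\infty$ and $\sup_\Theta(|\wt g_t-g_t|+|\wt\sigma_t^2-\sigma_t^2|)=O(\gamma^t)$ a.s.
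\end{assumption}

\begin{assumption}\label{A3}
$\eta_t$ is nondegenerate and $\E h(\eta_t)=1$. Unless $g$ is free of $\theta$, $\E k(\eta_t)=0$.
\end{assumption}

\begin{theorem}\label{cons}
Under Assumptions \ref{A1}--\ref{A3}, $\wh\theta_n\to\theta_0$ a.s.
\end{theorem}

For the distribution theory, define
\[
G_t(\theta)=\frac{\partial g_t(\theta)/\partial\theta}{\sigma_t(\theta)},\qquad
D_t(\theta)=\frac{\partial\log\sigma_t(\theta)}{\partial\theta},\qquad
z(x)=\begin{pmatrix}k(x)\\h(x)-1\end{pmatrix},
\]
and the $d\times2$ design matrix $X_t(\theta)=(G_t(\theta),D_t(\theta))$. The score is $s_t(\theta)=X_t(\theta)z(\eta_t(\theta))$, and $H_t(\theta)=-\partial s_t(\theta)/\partial\theta^\T$. We omit the argument $\theta_0$, and $\B$ denotes some closed ball centered at $\theta_0$.

\begin{assumption}\label{A4}
{\rm(i)} $\theta_0$ is interior to $\Theta$, $g$ and $\sigma$ are twice continuously differentiable in $\theta$, and $\sup_\B(\|\wt s_t-s_t\|+\|\wt H_t-H_t\|)=O(\gamma^t)$ a.s. {\rm(ii)} $\E\sup_\B\|H_t\|<\infty$, and no $u\ne0$ satisfies $u^\T X_t=0$ a.s.
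\end{assumption}

\begin{remark}\rm
Assumptions \ref{A1}--\ref{A4} follow from Assumptions 1--15 of Wang et al.\ (2025). They require only $\E|\eta_t|<\infty$, and symmetry is replaced by one centering condition. The rank condition is joint in $G_t$ and $D_t$. This matters for DAR models, where neither has full rank alone.
\end{remark}

We show in Section \ref{pf2} that $\E\|X_t\|^2<\infty$ and that
\begin{equation}\label{A0}
A_0=\E H_t=\E(X_tMX_t^\T),\qquad
M=\E\begin{pmatrix}k'(\eta_t)&\eta_tk'(\eta_t)\\ \eta_tk'(\eta_t)&1+\eta_t^2k'(\eta_t)\end{pmatrix},
\end{equation}
is positive definite. Let $\wh A_n=n^{-1}\sum\wt H_t(\wh\theta_n)$ and $\wh B_n=n^{-1}\sum\wt s_t(\wh\theta_n)\wt s_t(\wh\theta_n)^\T$. Put $\zeta_t=k(\eta_t)-\E k(\eta_t)$, $\xi_t=h(\eta_t)-1$ and $z_t=(\zeta_t,\xi_t)^\T$, so that $s_t=X_tz_t$. Our normalizations are the $\cE_n$-measurable variables
\[
V_n=\Big(n+\sum\xi_t^2\Big)^{1/2},\qquad N_n=V_n+\Big|\sum\xi_t\Big|.
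\]
Both are $o(n)$ a.s. Let $X_t^\dagger=(G_t^\dagger,D_t^\dagger)$ be i.i.d.\ copies of $X_1$, independent of the series, and set
\[
S_n^\dagger=\sum X_t^\dagger z_t,\qquad Q_n^\dagger=\sum(X_t^\dagger z_t)(X_t^\dagger z_t)^\T.
\]
These are sums of i.i.d.\ terms.

A sharper statement holds when the model has a free scale parameter. Case (b) below adds the location parameter of Newey and Steigerwald (1997) to absorb asymmetry.

\begin{assumption}\label{A5}
$\sigma(Y,\theta)=e^\lambda\sigma^\circ(Y,\nu)$, and one of the following holds.

{\rm(a)} $\theta=(\lambda,\nu)$, $g(Y,\theta)=g^\circ(Y,\nu)$, and either $\eta_t$ is symmetric or $g$ is free of $\theta$.

{\rm(b)} $\theta=(\lambda,m,\nu)$ and $g(Y,\theta)=g^\circ(Y,\nu)+m\sigma^\circ(Y,\nu)$.
\end{assumption}

We call $\nu$, and any contrast $c^\T\theta$ involving only $\nu$, \emph{scale-free}. Let $J$ consist of the rows of $A_0^{-1}$ that correspond to $\nu$.

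\begin{remark}\label{free}\rm
Under Assumption \ref{A5}, $\lambda$ may range over $\R$ with the other coordinates in a compact set. Theorem \ref{cons}, and hence the results based on it, remain true provided Assumptions \ref{A1} and \ref{A2} hold for each compact range of $\lambda$.
\end{remark}

\begin{theorem}\label{main}
Let Assumptions \ref{A1}--\ref{A4} hold. Then $\wh A_n\to A_0$ a.s.\ and
\begin{equation}\label{main1}
\left(\frac{n(\wh\theta_n-\theta_0)}{N_n},\frac{n\wh B_n}{N_n^2}\right)\approx
\left(\frac{A_0^{-1}S_n^\dagger}{N_n},\frac{Q_n^\dagger}{N_n^2}\right).
\end{equation}
If Assumption \ref{A5} also holds, then
\begin{equation}\label{main2}
\left(\frac{n(\wh\nu_n-\nu_0)}{V_n},\frac{n\wh B_n}{V_n^2}\right)\approx
\left(\frac{JS_n^\dagger}{V_n},\frac{Q_n^\dagger}{V_n^2}\right).
\end{equation}
All the displayed vectors are $O_p(1)$.
\end{theorem}

Relation \eqref{main2} does not follow from \eqref{main1}, because $N_n/V_n$ can diverge when the mean is barely finite. If $\E\eta_t^2<\infty$, then $N_n=O_p(\sqrt n)$, and the classical limit theorems applied to $S_n^\dagger$ and $Q_n^\dagger$ give the result of Wang et al.\ without symmetry.

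\begin{corollary}\label{clt}
Under Assumptions \ref{A1}--\ref{A4} and $\E\eta_t^2<\infty$, $\wh B_n\to_pB_0=\E s_ts_t^\T$ and $\sqrt n(\wh\theta_n-\theta_0)\to_d\mathcal N(0,A_0^{-1}B_0A_0^{-1})$.
\end{corollary}

When $\E|\eta_t|=\infty$, no rescaling achieves $\E h(\eta_t)=1$, but $\nu_0$ keeps its meaning. This case, and the resampling test below, need an envelope that does not involve the current innovation.

\begin{assumption}\label{A6}
$\Lambda_t=\sup_\B(1+r_t+|\tau_t|+\|X_t\|+\|\partial X_t/\partial\theta\|)$ has a finite third moment, and $\sup_\B\|\wt X_t-X_t\|\to0$ a.s.
\end{assumption}

\begin{assumption}\label{A7}
$\E|\eta_t|=\infty$. Assumption \ref{A5}(a) holds with $\lambda_0=0$, and $\lambda$ ranges over $\R$ as in Remark \ref{free}. Assumptions \ref{A4}(i) and \ref{A6} hold, with their bounds on initial values uniform in $\lambda\ge0$. The ratio $r_t(0,\nu)$ is a.s.\ constant only for $\nu=\nu_0$, and $\E D_tD_t^\T$ is nonsingular.
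\end{assumption}

Under Assumption \ref{A7} put $p_t=|\eta_t|/\sum_{s\le n}|\eta_s|$, and define $V_n$, $J$ and $S_n^\dagger$ using
\begin{equation}\label{conv}
\xi_t=np_t-1,\qquad X_t=(0,D_t),\qquad A_0=\E D_tD_t^\T.
\end{equation}
Then $V_n/n=(\sum p_t^2)^{1/2}$.

\begin{theorem}\label{infinite}
Under Assumption \ref{A7}, $\wh\nu_n\to_p\nu_0$ if and only if
\begin{equation}\label{sv}
x\mapsto\E\{|\eta_t|1(|\eta_t|\le x)\}\quad\text{is slowly varying at infinity}.
\end{equation}
In that case $\wh A_n\to_pA_0$ and $n(\wh\nu_n-\nu_0)/V_n\approx JS_n^\dagger/V_n$.
\end{theorem}

For Cauchy innovations \eqref{sv} holds and $V_n/n$ has order $1/\log n$. For stable innovations of index below one the LQMLE is inconsistent.

\subsection{Testing}

For a contrast $c$, put $b_t=c^\T A_0^{-1}D_t$. Call $c$ \emph{regular} if the law of $b_t$ has no atoms and, in case $\E\eta_t^2<\infty$, $c^\T A_0^{-1}B_0A_0^{-1}c>0$. The second condition follows from the first when $\eta_t$ has no atoms, since $1,k,h$ are analytic and linearly independent. The $t$-statistic is
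\[
\cT_n=\frac{\sqrt n\,c^\T(\wh\theta_n-\theta_0)}{(c^\T\wh A_n^{-1}\wh B_n\wh A_n^{-1}c)^{1/2}}.
\]

\begin{theorem}\label{iff}
Let Assumptions \ref{A1}--\ref{A4} hold and let $c$ be regular. Suppose that $\E b_t\ne0$, or that Assumption \ref{A5} holds and $c$ is scale-free.

{\rm(i)} If $\E\eta_t^2=\infty$, then $\sqrt n|c^\T(\wh\theta_n-\theta_0)|\to_p\infty$. Moreover, for any constants $a_n>0$ and along any subsequence, $nc^\T(\wh\theta_n-\theta_0)/a_n$ converges in law if and only if $c^\T A_0^{-1}S_n^\dagger/a_n$ does, with the same limit.

{\rm(ii)} The following are equivalent: $\cT_n\to_d\mathcal N(0,1)$; $nc^\T(\wh\theta_n-\theta_0)/a_n\to_d\mathcal N(0,1)$ for some constants $a_n$; and $\eta_t$ is in the domain of attraction of the normal law.
\end{theorem}

So the normal calibration is correct for $t_2$ innovations and incorrect for stable innovations of index in $(1,2)$. Theorem \ref{main} suggests another calibration: keep every residual and resample the design.

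Consider $H_0:R\theta_0=r$, and let $\wh\eta_t=\wt\eta_t(\wh\theta_n)$ and $\wh X_t=(\wh G_t,\wh D_t)=\wt X_t(\wh\theta_n)$. Draw $I_1,\dots,I_n$ independently and uniformly from $\{1,\dots,n\}$. Let the $\epsilon_t$ be independent fair signs under Assumption \ref{A5}(a), and let $\epsilon_t=1$ under (b). Define
\[
S_n^*=\sum\big[\epsilon_t\wh G_{I_t}k(\wh\eta_t)+\wh D_{I_t}\{h(\wh\eta_t)-1\}\big],\qquad
\pi_n(r)=\PP^*\big(\|R\wh A_n^{-1}S_n^*\|_\infty\ge n\|R\wh\theta_n-r\|_\infty\big),
\]
where $\PP^*$ is probability given the series. No refitting, tail index or subsample size is needed.

\begin{theorem}\label{boot}
Let either Assumptions \ref{A1}--\ref{A6} hold, or Assumption \ref{A7} and \eqref{sv}. Suppose the rows of $R$ are scale-free and regular. Then $\pi_n(R\theta_0)$ converges in law to the uniform distribution on $(0,1)$, and $\pi_n(r)\to_p0$ for $r\ne R\theta_0$. The set $\{r:\pi_n(r)>\alpha\}$ has asymptotic coverage $1-\alpha$ and diameter $O_p(V_n/n)$.
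\end{theorem}

Nothing comparable is possible for the scale, even in the simplest case of \eqref{model}. The next result is a pointwise variant of the argument of Bahadur and Savage (1956).

\begin{proposition}\label{imposs}
Consider $y_t=\sigma_0\eta_t$, with $\sigma_0\in(1,3)$, $\eta_t$ symmetric and $\E h(\eta_t)=1$. If statistics $U_n$ satisfy $U_n\to_p\sigma_0$ in every such model, then $\liminf_n\PP(\sigma_0\le U_n)=0$ in at least one of them.
\end{proposition}

\section{Applications}\label{appl}

In this section the innovations have no atoms and a finite moment of some positive order, and the initial values are zero. When the mean is finite we impose Assumption \ref{A3}. Formula \eqref{hess} below gives $\sup_\B\|H_t\|\le C\Lambda_t^3(1+|\eta_t|)$, so Assumption \ref{A6} then implies the integrability in Assumption \ref{A4}(ii).

\subsection{DAR Model}

Let $y_t=\phi_0+\sum_{i=1}^p\phi_iy_{t-i}+\eta_t(\alpha_0+\sum_{j=1}^q\alpha_jy_{t-j}^2)^{1/2}$ be strictly stationary and ergodic with a fractional moment. Suppose $q\ge p$, $\theta_0$ is interior, and all $\alpha_j$ are positive on the compact set $\Theta$. Then $\Lambda_t$ is bounded, and initial values affect only finitely many terms. A nonzero polynomial in finitely many lags of $y_t$ vanishes with probability zero. This gives identification and the rank condition, and shows that $u^\T D_t$ is either constant or atomless. Hence \eqref{main1} holds.

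For symmetric innovations, Assumption \ref{A5}(a) holds with $e^{2\lambda}=\alpha_0$, and $A_0$ is block diagonal. If $c\neq0$ is a contrast of the ratios $\alpha_j/\alpha_0$, then $u=A_0^{-1}c$ has no mean coordinates. It is not a multiple of the $\lambda$-direction, because $u^\T c>0$. So $c$ is regular, and Theorems \ref{iff} and \ref{boot} apply.

\subsection{GARCH and ARMA-GARCH Models}

Consider
\[
y_t=\phi_0+\phi_1y_{t-1}+\varphi\varepsilon_{t-1}+\varepsilon_t,\qquad
\varepsilon_t=\sigma_t\eta_t,\qquad
\sigma_t^2=\omega+\alpha\varepsilon_{t-1}^2+\beta\sigma_{t-1}^2.
\]
Take $e^{2\lambda}=\omega$ and $\nu=(\phi_0,\phi_1,\varphi,\alpha/\omega,\beta)$, in a compact set on which $|\phi_1|,|\varphi|<1$, $\alpha/\omega>0$ and $0<\beta<1$. Suppose the true value is interior and satisfies
\begin{equation}\label{ag}
\E\log(\beta+\alpha\eta_t^2)<0,\qquad\phi_1+\varphi\ne0,\qquad\max(|\phi_1|,|\varphi|)<\sqrt\beta.
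\end{equation}
For GARCH(1,1), delete the mean parameters and the last two conditions.

By Nelson (1990) the stationary solution is ergodic and has a fractional moment. The functions $g_t$ and $\sigma_t^2$, with their first two derivatives, are linear and quadratic series in the past with geometrically decaying coefficients. This gives Assumption \ref{A2} and the other bounds on initial values. The latter are uniform in $\lambda\ge0$, since $\lambda$ enters the score only through the factor $e^{-\lambda}$ in $G_t(\theta)$ and $\eta_t(\theta)$.

\emph{Envelope.} The sequences $\varepsilon_t(\theta)=y_t-g_t(\theta)$ and $\varepsilon_t$ are causal linear filters of each other, up to constants. Choose $\beta_-<\beta<\beta_+$ on a small ball $\B$. By \eqref{ag}, these filters and their first two derivatives have coefficients $O(\delta^j)$ with $\delta^2<\beta_-$. The shift has norm at most $\beta^{-1/2}$ on $\ell^2$ with weights $\beta^j$, so the filters are uniformly bounded on these spaces. Write $\Pi_t(\beta)=1+\sum_{j\ge0}\beta^j\varepsilon_{t-1-j}^2$. It follows that on $\B$:
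\begin{itemize}
\item $\sigma_t^2(\theta)\ge\Pi_t(\beta_-)/C$;
\item $\sigma_t^2(\theta)$ and its first two derivatives are at most $C\Pi_t(\beta_+)$;
\item $g_t(\theta)-g_t(\theta_0)$ and its first two derivatives are at most $C\Pi_t(\beta_-)^{1/2}$, by Cauchy--Schwarz.
\end{itemize}
Thus $\Lambda_t\le C\{\Pi_t(\beta_+)/\Pi_t(\beta_-)\}^2$. As in Francq and Zako\"ian (2004), the inequality $x/(1+x)\le x^s$ for $0<s<1$ gives
\[
\Pi_t(\beta_+)/\Pi_t(\beta_-)\le1+\sum_{j\ge0}(\beta_+\beta_-^{s-1})^j|\varepsilon_{t-1-j}|^{2s}.
\]
Choose $s$ with $\E|\varepsilon_t|^{12s}<\infty$, and then $\B$ with $\beta_+\beta_-^{s-1}<1$. Assumption \ref{A6} follows.

\emph{Identification.} Suppose $\sigma_t(\theta)=\sigma_t(\theta_0)$ a.s. Given $\cF_{t-2}$, both volatility recursions are quadratic polynomials in $\eta_{t-1}$. Their coefficients show in turn that $\alpha$, $g_{t-1}$ and $(\omega,\beta)$ agree. A linear filter of $\varepsilon_t$ with a nonzero coefficient is atomless, so the ARMA transfer functions agree. Since $\phi_1+\varphi\ne0$, we get $\theta=\theta_0$.

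\emph{Rank and atoms.} We claim that $v^\T D_t\ne0$ a.s.\ for every $v\ne0$. Use the original coordinates, and let $Z_t$ and $e_t$ be the derivatives of $\sigma_t^2(\theta)$ and $\varepsilon_t(\theta)$ in the direction $v$. Both are $\cF_{t-1}$-measurable, and
\begin{gather*}
Z_t=v_\omega+v_\alpha\varepsilon_{t-1}^2+2\alpha\varepsilon_{t-1}e_{t-1}+v_\beta\sigma_{t-1}^2+\beta Z_{t-1},\\
e_t=\text{const}-\sum_{j\ge0}\{v_{\phi_1}\phi_1^j+v_\varphi(-\varphi)^j\}\varepsilon_{t-1-j}.
\end{gather*}
If the mean part of $v$ is nonzero, then $e_t$ is atomless or a nonzero constant. In that case, or if $v_\alpha\ne0$, $Z_t$ is a nonconstant polynomial in $\eta_{t-1}$ given $\cF_{t-2}$. Otherwise it is a nonconstant polynomial in $\eta_{t-2}$ given $\cF_{t-3}$ if $v_\beta\ne0$, and equals $v_\omega/(1-\beta)\neq0$ if $v_\beta=0$. This proves the claim.

The $\lambda$-coordinate of $D_t$ is one, so $u^\T D_t$ is atomless whenever the $\nu$-part of $u$ is nonzero. That is the case for $u=A_0^{-1}c$ with $c\ne0$ scale-free, since $u^\T c>0$. Every nonzero scale-free contrast is therefore regular.

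Consequently, in GARCH(1,1), and in ARMA-GARCH with symmetric innovations, the LQMLE of $\nu$ with unrestricted scale is consistent exactly under \eqref{sv}. Whenever it is consistent, the resampling test is asymptotically exact. If the mean is finite and the variance is not, even the ARMA coefficients fail to be $\sqrt n$-consistent.

\section{Conclusion and Discussion}\label{concl}

The asymptotic normality of the LQMLE is the finite-variance case of a conditional limit theorem that needs no regularity of the tails. For scale-free parameters this theorem yields exact inference, in the GARCH models above on the entire region of consistency.

The results are asymptotic for a fixed innovation law, and we report no simulations. Theorems \ref{iff} and \ref{boot} exclude contrasts for which $b_t$ has atoms, such as the mean coefficients of a symmetric DAR model, where $b_t=0$. We have not verified the assumptions for ARMA-GARCH models outside \eqref{ag}. Lemma \ref{decouple} does not refer to the logistic score and may be useful for other estimators.

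\section*{Supplementary Materials}
\setcounter{section}{0}
\renewcommand{\thesection}{S.\arabic{section}}

We use two published results on i.i.d.\ variables $Y_t$ that are not a.s.\ zero.
\begin{itemize}
\item[(F1)] (O'Brien, 1980.) If $Y_t\ge0$, then $\max_{t\le n}Y_t/\sum Y_t\to_p0$ if and only if $\E\{Y_11(Y_1\le x)\}$ is slowly varying. Hence a general nondegenerate $Y_1$ is in the domain of attraction of the normal law if and only if $\max Y_t^2/\sum Y_t^2\to_p0$.
\item[(F2)] (Gin\'e et al., 1997.) $\sum Y_t/(\sum Y_t^2)^{1/2}\to_d\mathcal N(0,1)$ if and only if $Y_1$ is in that domain and $\E Y_1=0$.
\end{itemize}

\section{Technical Lemmas}

By \emph{weights} we mean vectors $w_t=f_n(\eta_t)$, $1\le t\le n$, where the function $f_n$ may depend measurably on the order statistics. Below, $x_t$ and $Y_t\ge0$ are stationary, ergodic and $\cF_{t-1}$-measurable, with $\kappa^2=\E\|x_t\|^2<\infty$.

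Put $\cG_t=\cF_t\vee\cE_n$. Then $\cG_{t-1}$ is generated by $\cF_{t-1}$ and the order statistics of $\eta_t,\dots,\eta_n$. Given $\cG_{t-1}$, the vector $(w_t,\dots,w_n)$ is therefore a uniformly random arrangement of known values.

\begin{lemma}\label{bounds}
Let $\sum\|w_t\|^2\le1$ and $K\ge1$.

{\rm(i)} $\PP(\sum Y_t\|w_t\|^2>K^2\E Y_1)\le2/K$.

{\rm(ii)} If $\sum w_t=0$ and $1\le j\le n$, then $\PP(|\sum_{t>n-j}x_t^\T w_t|>2K\kappa\sqrt{j/n})\le4/K$.
\end{lemma}

\begin{proof}
The variables $v_t=\E(\|w_t\|^2\mid\cG_{t-1})=\E(\|w_n\|^2\mid\cG_{t-1})$ form a martingale with mean at most $1/n$. So $\PP(\max v_t>K/n)\le1/K$. As $\E\sum Y_t\|w_t\|^21(v_t\le K/n)\le K\E Y_1$, Markov's inequality gives (i).

For (ii), let $W_t=\sum_{s\ge t}w_s$. Exchangeability and $W_1=0$ give $\E w_1^\T w_2\le0$, so $\E\|W_t\|^2\le(n-t+1)/n$. For $m_t=\E(w_t\mid\cG_{t-1})=W_t/(n-t+1)$, Cauchy--Schwarz yields
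\[
\E\sum_{t>n-j}|x_t^\T m_t|\le\kappa\sum_{i=1}^j(ni)^{-1/2}\le2\kappa\sqrt{j/n}.
\]
The martingale sum $\sum_{t>n-j}x_t^\T(w_t-m_t)1(v_t\le K/n)$ has second moment at most $K\kappa^2j/n$. Apply Markov's inequality to both sums.
\end{proof}

Centering and rescaling arbitrary weights gives
\begin{equation}\label{lin}
\sum x_t^\T w_t=\bar x_n^\T\sum w_t+O_p\Big\{\Big(\sum\|w_t\|^2\Big)^{1/2}\Big\}.
\end{equation}
The next lemma is the main tool. Its proof is a Lindeberg replacement along the filtration $\cG_t$.

\begin{lemma}\label{decouple}
Let $\chi$ be the characteristic function of $x_1$. If $\sum\|w_t\|^2+\|\sum w_t\|=O_p(1)$, then
\[
\E\Big\{\exp\Big(i\sum x_t^\T w_t\Big)\Bigm|\cE_n\Big\}-\prod_{t=1}^n\chi(w_t)\to_p0.
\]
\end{lemma}

\begin{proof}
The product is the same conditional expectation with i.i.d.\ copies in place of the $x_t$. Since $\sum w_t$ is $\cE_n$-measurable, we may take $\E x_t=0$. Centering the weights then changes the exponent by $i\bar x_n^\T\sum w_t=o_p(1)$, and likewise for the copies. After restricting to an event in $\cE_n$ and rescaling, we may assume $\sum w_t=0$ and $\sum\|w_t\|^2\le1$. Note that $|1-\chi(w)|\le\kappa^2\|w\|^2/2$.

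\emph{Step 1: interpolation.} Let $U_t=\sum_{s\le t}x_s^\T w_s$ and $Z_t=e^{iU_t}\prod_{s>t}\chi(w_s)$, which is $\cG_t$-measurable. We must show that $\E(Z_n-Z_0\mid\cE_n)\to_p0$. Define
\[
c_{tj}=1(j\ge t)e^{iU_{t-1}}\prod_{s\ge t,\,s\ne j}\chi(w_s),\qquad
q(x,w)=\frac{e^{ix^\T w}-\chi(w)(1+ix^\T w)}{\|w\|^2},
\]
with $q(x,0)=0$. For $j\ge t$ we have $c_{tj}\chi(w_j)=Z_{t-1}$. Averaging over the possible values of $w_t$ gives $\E(Z_t-Z_{t-1}\mid\cG_{t-1})=\Psi_t(x_t)/(n-t+1)$, where
\[
\Psi_t(x)=\sum_jc_{tj}\{e^{ix^\T w_j}-\chi(w_j)\}
=iZ_{t-1}x^\T W_t+\sum_jc_{tj}\|w_j\|^2q(x,w_j).
\]

\emph{Step 2: averaging.} For $\|w\|\le1$, $|q(x,w)|\le C(1+\|x\|^2)$ and $\E q(x_1,w)=0$. In particular $\E|\Psi_t(x_t)|\le C$. In polar coordinates $q(x,\cdot)$ extends continuously to the product of $[0,1]$ and the unit sphere. The uniform ergodic theorem therefore gives
\[
\delta_L=\E\sup_{\|w\|\le1}\Big|\frac1L\sum_{t=1}^Lq(x_t,w)\Big|+(\E\|\bar x_L\|^2)^{1/2}\to0\qquad(L\to\infty).
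\]
Let $I$ be a block of $L$ consecutive indices starting at $t_0$. Since $|c_{tj}|\le1$ and $\E\|W_{t_0}\|^2\le1$,
\begin{equation}\label{block}
\E\Big|\sum_{t\in I}\Psi_{t_0}(x_t)\Big|\le L\delta_L.
\end{equation}

\emph{Step 3: $\Psi_t$ is almost constant on a block.} Put $\Delta=1\wedge\sum_{s\in I}(1+\|x_s\|)\|w_s\|$. Then $\E\Delta\le L(1+\kappa)n^{-1/2}$. For $t\in I$, the definitions give
\[
|Z_{t-1}-Z_{t_0-1}|+\sum_j\|w_j\|^2|c_{tj}-c_{t_0j}|\le C\Delta,\qquad\|W_t-W_{t_0}\|\le L\Delta.
\]
Hence $|\Psi_t(x_t)-\Psi_{t_0}(x_t)|\le CL\Delta(1+\|x_t\|^2+\|x_t\|\|W_{t_0}\|)$. For fixed $L$ the mean of this bound tends to zero uniformly in $I$, by Cauchy--Schwarz and the uniform integrability of $\|x_t\|^2$.

\emph{Step 4: summation.} Fix $\varepsilon\in(0,1)$ and let $n'$ be the largest multiple of $L$ not exceeding $(1-\varepsilon)n$. For $t\le n'$, the factor $(n-t+1)^{-1}$ is at most $(\varepsilon n)^{-1}$ and varies by at most $L(\varepsilon n)^{-2}$ on a block. By \eqref{block} and Step 3,
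\[
\limsup_n\E|\E(Z_{n'}-Z_0\mid\cE_n)|\le\delta_L/\varepsilon.
\]
Lemma \ref{bounds}(ii) with $K=\varepsilon^{-1/4}$ gives, for large $n$,
\[
\E|Z_n-Z_{n'}|\le\E(2\wedge|U_n-U_{n'}|)+\kappa^2(n-n')/n\le C\varepsilon^{1/4}.
\]
Let $L\to\infty$ and then $\varepsilon\to0$.
\end{proof}

\begin{lemma}\label{joint}
Let $\E\|X_t\|^2<\infty$, and let the weights $w_t,w_t'\in\R^2$ satisfy $\sum(\|w_t\|^2+\|w_t'\|^2)+\|\sum w_t\|=O_p(1)$. Then
\[
\Big(\sum X_tw_t,\ \sum X_tw_t'(X_tw_t')^\T\Big)\approx
\Big(\sum X_t^\dagger w_t,\ \sum X_t^\dagger w_t'(X_t^\dagger w_t')^\T\Big),
\]
and both sides are $O_p(1)$.
\end{lemma}

\begin{proof}
Tightness follows from \eqref{lin} and Lemma \ref{bounds}(i), which also apply to the copies. By the latter, replacing $X_t$ by $X_t1(\|X_t\|\le K)$ in the quadratic sums causes an error that is small in probability for large $K$, uniformly in $n$. After this truncation, each linear functional of the pair has the form treated in Lemma \ref{decouple}, with $x_t$ listing the entries of $X_t$ and their truncated products. So the difference $\Delta_n(u)$ of the conditional characteristic functions tends to zero in probability for each $u$.

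Add an independent $\mathcal N(0,\delta^2I)$ vector to both sides. The conditional densities then differ by at most $\int|\Delta_n(u)|e^{-\delta^2\|u\|^2/2}du=o_p(1)$. By tightness, the total variation distance of the smoothed laws is $o_p(1)$. Let $\delta\to0$.
\end{proof}

\begin{lemma}\label{anti}
Let $b_t^\dagger$ be i.i.d., atomless and square integrable. Then $\PP(|\sum a_tb_t^\dagger-x|\le\delta)\to0$ as $\delta\to0$, uniformly in $n$, in $x$, and in constants with $\sum a_t^2=1$.
\end{lemma}

\begin{proof}
Otherwise take a violating sequence with $\delta\to0$. Along a subsequence, $\max|a_t|$ either stays away from zero or tends to zero. In the first case, condition on all terms but the one with the largest coefficient and use the uniform continuity of the distribution function. In the second, use Lindeberg's theorem. Both give a contradiction.
\end{proof}

\section{Proofs of Theorems \ref{cons} and \ref{main}}\label{pf2}

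\begin{proof}[Proof of Theorem \ref{cons} and Remark \ref{free}]
By Assumptions \ref{A1} and \ref{A2}, almost surely
\begin{equation}\label{init}
\sum_{t\ge1}\sup_\Theta\big\{|\wt\eta_t(\theta)-\eta_t(\theta)|+|\log\wt\sigma_t(\theta)-\log\sigma_t(\theta)|\big\}<\infty.
\end{equation}
Indeed, the terms are $O\{\gamma^t(1+|y_t|+\sup_\Theta|g_t|)\}$, and the last factor has a fractional moment. Since $\rho$ is Lipschitz, we may ignore initial values.

The function $\Phi(r,\tau)=\E\rho(r\eta_t-\tau)-\log r$ is strictly convex, and its gradient at $(1,0)$ is $(\E h(\eta_t)-1,-\E k(\eta_t))$. By Assumption \ref{A3}, $(1,0)$ is its unique minimizer, within $\tau=0$ if $g$ is free of $\theta$. Hence, for $\theta\ne\theta_0$,
\[
\E\{\ell_t(\theta_0)-\ell_t(\theta)\}=\E\{\Phi(r_t(\theta),\tau_t(\theta))-\Phi(1,0)\}\in(0,\infty].
\]
The difference $\ell_t(\theta_0)-\ell_t(\theta)$ has the integrable lower bound $-\log\{\sigma_t(\theta_0)/\underline\sigma\}-\rho(\eta_t)$. By monotone convergence, its infimum over a small ball around $\theta$ has positive mean. A finite cover and the ergodic theorem complete Wald's argument.

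For the remark, write $\theta=(\lambda,\vartheta)$. As $\eta_t$ is nondegenerate, $\E|\eta_t(0,\vartheta)|>0$ for all $\vartheta$. The same covering argument gives $\inf_\vartheta n^{-1}\sum|\wt\eta_t(0,\vartheta)|\ge c>0$ eventually. Since $\rho(x)\ge|x|-2$, we get $-n^{-1}\sum\wt\ell_t(\theta)\ge\lambda+ce^{-\lambda}-C$. Thus $\wh\lambda_n$ eventually lies in a fixed compact interval.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Write $e=\eta_t(\theta)$, and use dots for derivatives. Since $\dot e=-(G+eD)$,
\begin{equation}\label{hess}
H_t(\theta)=k'(e)(G+eD)(G+eD)^\T+k(e)DG^\T+h(e)DD^\T-k(e)\dot G-\{h(e)-1\}\dot D.
\end{equation}
Thus $\E(H_t\mid\cF_{t-1})=X_tMX_t^\T$. The quadratic form of $M$ at $(a,b)$ is $\E\{k'(\eta_t)(a+b\eta_t)^2\}+b^2$, so $M$ is positive definite. Integrability of $H_t$ now gives $\E\|X_t\|^2<\infty$ and \eqref{A0}. The rank condition makes $A_0$ positive definite.

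By the uniform ergodic theorem, $n^{-1}\sum H_t(\theta)\to A_0$ a.s., uniformly on any balls shrinking to $\theta_0$. In particular $\wh A_n\to A_0$. Also $\max_{t\le n}\sup_\B\|H_t\|=o(n)$ a.s., so $\sum\sup_\B\|H_t\|^2=o(n^2)$. Hence, for any random $\theta_n\to\theta_0$ a.s., the first-order condition and the mean value theorem give
\begin{gather}
n(\wh\theta_n-\theta_n)=\{A_0^{-1}+o(1)\}\Big\{\sum s_t(\theta_n)+O(1)\Big\},\label{taylor}\\
\sum\|\wt s_t(\wh\theta_n)-s_t(\theta_n)\|^2=o(n^2\|\wh\theta_n-\theta_n\|^2)+O(1).\label{squares}
\end{gather}
Take $\theta_n=\theta_0$ and apply Lemma \ref{joint} with $w_t=w_t'=z_t/N_n$. This proves \eqref{main1}.

For \eqref{main2} we expand around a different point. Let $\theta_n$ maximize $\sum\ell_t$ over $\B\cap\{\nu=\nu_0\}$, and set $m=m_0=0$ in case (a). On this slice
\[
\eta_t(\theta)=e^{-\lambda}(e^{\lambda_0}\eta_t+m_0-m),
\]
and $\ell_t$ equals $-\lambda-\rho(\eta_t(\theta))$ up to a term free of $(\lambda,m)$. So $\theta_n$ can be chosen $\cE_n$-measurable, and in case (a) as a function of the $|\eta_t|$. The proof of Theorem \ref{cons} gives $\theta_n\to\theta_0$ a.s. With $e_t=\eta_t(\theta_n)$, eventually $\sum\{h(e_t)-1\}=0$, and in case (b) also $\sum k(e_t)=0$. Writing $z_t^\circ=z(e_t)$, we obtain
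\begin{equation}\label{split}
\sum s_t(\theta_n)=\sum X_t(\theta_n)(z_t^\circ-\bar z_n^\circ)+\Big\{n^{-1}\sum G_t(\theta_n)\Big\}\sum k(e_t).
\end{equation}

The function $z$ is Lipschitz, so $\|z_t^\circ-z(\eta_t)\|\le o(1)(1+|\eta_t|)$ uniformly in $t$. Moreover $\sum(1+\eta_t^2)\le CV_n^2$. Next, $D_t(\theta_n)=D_t$ and $G_t(\theta_n)=e^{\lambda_0-\lambda_n}\{G_t+(m_n-m_0)PD_t\}$, where $P$ projects on the $\nu$-coordinates. By \eqref{lin}, the first term of \eqref{split} is therefore $\sum X_t(z_t-\bar z_n)+o_p(V_n)$, which is $O_p(V_n)$. By Lemma \ref{bounds}(i), $\sum\|s_t(\theta_n)-s_t\|^2=o_p(V_n^2)$.

Let $\mu=(\mu_G,\mu_D)=\E X_t$. The second term of \eqref{split} vanishes in case (b) and when $g$ is free of $\theta$. In the symmetric case, given the $|\eta_t|$, $\sum\{k(e_t)-\zeta_t\}$ is a sum with independent signs and variance $o(n)$. The second term is then $\mu_G\sum\zeta_t+o_p(\sqrt n)$.

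The $\lambda$-row of $X_t$ is $(0,1)$ and the $m$-row is $(e^{-\lambda_0},0)$. By \eqref{A0}, the corresponding columns of $A_0$ are $\mu M(0,1)^\T$ and $e^{-\lambda_0}\mu M(1,0)^\T$, and $J$ annihilates them. In case (a), either $M$ is diagonal or $\mu_G=0$. It follows that
\begin{equation}\label{orth}
J\mu_D=0\ \text{ in case (a)},\qquad J\mu=0\ \text{ in case (b)}.
\end{equation}
In all cases $J\mu\sum z_t=O_p(\sqrt n)$, and \eqref{taylor}--\eqref{split} give
\[
n(\wh\nu_n-\nu_0)=J\sum X_t(z_t-\bar z_n)+J\mu\sum z_t+o_p(V_n),\qquad n\wh B_n=\sum s_ts_t^\T+o_p(V_n^2).
\]
Apply Lemma \ref{joint} with $w_t=(z_t-\bar z_n)/V_n$ and $w_t'=z_t/V_n$. To finish, note that
\[
\sum X_t^\dagger(z_t-\bar z_n)+\mu\sum z_t=S_n^\dagger-\sum(X_t^\dagger-\mu)\bar z_n=S_n^\dagger+o_p(\sqrt n).\qedhere
\]
\end{proof}

\section{Proof of Theorem \ref{infinite}}

Let $\Gamma_n=n^{-1}\sum|\eta_t|$, so that $\Gamma_n\to\infty$ a.s.\ and $np_t=|\eta_t|/\Gamma_n$. Put $l=\lambda-\log\Gamma_n$. Functions of $\nu$ alone are evaluated at $\lambda=0$. Then $\eta_t(\theta)=e^{-l}\{r_t(\nu)\eta_t-\tau_t(\nu)\}/\Gamma_n$.

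We record three facts. First, $|x|-\rho(x)$ and $|x|-h(x)$ lie in $[0,|x|\wedge2]$, and $x^2k'(x)\le C(|x|\wedge1)$. Second, for a nonnegative stationary ergodic pair $(Y_t,Z_t)$ with $\E Y_t<\infty$,
\begin{equation}\label{small}
n^{-1}\sum Y_t\{(Z_t/\Gamma_n)\wedge1\}\to0\quad\text{a.s.},
\end{equation}
as one sees by replacing $\Gamma_n$ with a large constant. Third, (F1) shows that \eqref{sv} is equivalent to $\sum p_t^2\to_p0$. Under \eqref{sv}, any integrable, predictable, stationary ergodic $Y_t$ satisfies
\begin{equation}\label{wlln}
\sum p_tY_t\to_p\E Y_1.
\end{equation}
For bounded $Y_t$ this follows from \eqref{lin}. The general case follows by truncation and Lemma \ref{bounds}(i) with $w_t=\sqrt{p_t}$.

\emph{Step 1: a lower bound.} The LQMLE minimizes
\[
O_n(l,\nu)=-n^{-1}\sum\{\wt\ell_t(\theta)+\log\sigma_t(\theta_0)\}-\log\Gamma_n,
\]
and $O_n(0,\nu_0)\le1+o(1)$. For a ball $U$ of values of $\nu$ and $K>0$, let
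\[
r_t^+=\sup_Ur_t,\qquad r_t^-=(K\wedge\inf_Ur_t)\,1(\sup_U|\tau_t|\le K).
\]
The function $\rho$ is nonnegative, 1-Lipschitz and increasing in $|x|$. So for $\nu\in U$,
\[
\rho(\eta_t(\theta))\ge e^{-l}np_tr_t^--(1+e^{-l})\{(Knp_t)\wedge2\}-e^{-l}K/\Gamma_n.
\]
By \eqref{init} and \eqref{small}, uniformly in $l\in\R$ and $\nu\in U$,
\begin{equation}\label{lower}
O_n(l,\nu)\ge l+e^{-l}\Big\{\sum p_tr_t^--o(1)\Big\}-n^{-1}\sum\log r_t^+-o(1).
\end{equation}

\emph{Step 2: sufficiency.} Assume \eqref{sv}. Since $l+e^{-l}x\ge1+\log x$, \eqref{wlln} shows that the infimum of \eqref{lower} is asymptotically at least $1+\log\E r_t^--\E\log r_t^+$. As $U$ shrinks to $\nu\ne\nu_0$ and $K\to\infty$, this increases to
\[
1+\log\E r_t(\nu)-\E\log r_t(\nu)\in(1,\infty].
\]
Here $\log r_t^+$ has an integrable upper bound, and Jensen's inequality is strict because $r_t(\nu)$ is not constant. A finite cover gives $\wh\nu_n\to_p\nu_0$.

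\emph{Step 3: localization of the scale.} This step and the next do not assume \eqref{sv}. If $U$ shrinks to $\nu_0$ and $K=2$, then $\E|r_t^--1|+\E|\log r_t^+|\to0$. Fix $\varepsilon>0$. By Lemma \ref{bounds}(i), for small $U$ and large $n$, the right side of \eqref{lower} is at least $l+(1-\varepsilon)e^{-l}-\varepsilon$ with probability at least $1-\varepsilon$. The function $l+e^{-l}$ is coercive, with unique minimum $1$ at $l=0$. Thus $\wh\nu_n\to_p\nu_0$ implies $\wh l_n\to_p0$. Under \eqref{sv}, these bounds also show that a minimizer exists with probability tending to one.

\emph{Step 4: Hessian and score.} For $|l|\le1$ and $\nu$ near $\nu_0$, the terms of \eqref{hess} containing $G$ or $\dot G$ are $O(\Lambda_t^2/\Gamma_n)$. Also $|\eta_t(\theta)|=e^{-l}r_t(\nu)np_t+O(\Lambda_t/\Gamma_n)$. By \eqref{small}, uniformly on this set,
\begin{equation}\label{hessinf}
n^{-1}\sum H_t(\theta)=e^{-l}\sum p_t\big\{r_t(D_tD_t^\T-\dot D_t)\big\}(\nu)+n^{-1}\sum\dot D_t(\nu)+o(1).
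\end{equation}
This is uniformly $O_p(1)$, by Lemma \ref{bounds}(i) and $\E\Lambda_t^3<\infty$.

Let $\lambda_n$ solve $\sum h(e^{-\lambda}\eta_t)=n$, and put $\theta_n=(\lambda_n,\nu_0)$ and $e_t=e^{-\lambda_n}\eta_t$. The left side of this equation is decreasing in $\lambda$, and equals $n\{e^{-l}+o(1)\}$ for fixed $l$. Hence $l_n\to0$ a.s. The weights $h(e_t)-np_t$ sum to zero, and their squares sum to $o(V_n^2)$, because
\[
|h(e_t)-np_t|\le(|e_t|\wedge2)+|e^{-l_n}-1|np_t.
\]
The location part of the score at $\theta_n$ is zero if $g$ is free of $\theta$. Otherwise $\sum k(e_t)=O_p(\sqrt n)$ by symmetry, and \eqref{lin} shows that this part is $e^{-\lambda_n}O_p(\sqrt n)$. Using \eqref{lin} again,
\begin{equation}\label{scoreinf}
\sum s_t(\theta_n)=\sum D_t\xi_t+o_p(V_n)=O_p(V_n).
\end{equation}

\emph{Step 5: necessity.} Suppose $\wh\nu_n\to_p\nu_0$. Then $\wh\theta_n-\theta_n\to_p0$ by Step 3. The first-order condition and the bound on \eqref{hessinf} give $n^{-1}\sum s_t(\theta_n)\to_p0$. Since $V_n\le n$, \eqref{scoreinf} yields $\sum p_t(D_t-\E D_t)\to_p0$. Let $\chi$ be the characteristic function of a nonconstant coordinate of $D_t-\E D_t$. Choose $x_0,c>0$ with $|\chi(x)|\le e^{-cx^2}$ for $|x|\le x_0$. Lemma \ref{decouple} gives $\prod\chi(x_0p_t)\to_p1$. Hence $\sum p_t^2\to_p0$, which is \eqref{sv}.

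\emph{Step 6: distribution.} Assume \eqref{sv}. On neighborhoods shrinking to $(l,\nu)=(0,\nu_0)$, we may replace $\nu$ by $\nu_0$ in \eqref{hessinf}, by Lemma \ref{bounds}(i) and dominated convergence. By \eqref{wlln} the limit is $\E D_tD_t^\T=A_0$. Therefore $\wh A_n\to_pA_0$, and \eqref{taylor} holds in probability. Now \eqref{scoreinf} and Lemma \ref{joint}, with $w_t=(0,\xi_t/V_n)^\T$, complete the proof.\qed

\section{Proofs of the Results on Testing}

\begin{proof}[Proof of Theorem \ref{iff}]
If $\E\eta_t^2<\infty$, all three statements in (ii) hold by Corollary \ref{clt}. Suppose the variance is infinite. Since $|\xi_t|-|\eta_t|$ is bounded, $V_n^2/n\to\infty$ and $V_n^2\sim\sum\xi_t^2\sim\sum\eta_t^2$ a.s. Write
\[
Y_t=c^\T A_0^{-1}X_t^\dagger z_t=a_t^\dagger\zeta_t+b_t^\dagger\xi_t,\qquad T_n=nc^\T(\wh\theta_n-\theta_0).
\]
The $Y_t$ are i.i.d.\ with mean zero, $\sum a_t^\dagger\zeta_t=o_p(V_n)$, and $\sum(a_t^\dagger\zeta_t)^2=o_p(V_n^2)$. Put $K_n=N_n$ if $\E b_t\ne0$, and $K_n=V_n$ otherwise. Theorem \ref{main} gives
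\begin{equation}\label{pair}
\big(T_n/K_n,\ nc^\T\wh A_n^{-1}\wh B_n\wh A_n^{-1}c/K_n^2\big)\approx\Big(\sum Y_t/K_n,\ \sum Y_t^2/K_n^2\Big).
\end{equation}
Lemma \ref{anti}, applied given the innovations, shows that $V_n=O_p(|\sum Y_t|)$. Also $\sum Y_t=\E b_1\sum\xi_t+O_p(V_n)$. Hence $K_n=O_p(|\sum Y_t|)$, and by \eqref{pair}, $K_n=O_p(|T_n|)$. This gives $|T_n|/\sqrt n\to_p\infty$. If either $T_n/a_n$ or $\sum Y_t/a_n$ is tight along a subsequence, so is $K_n/a_n$. Multiplying the first coordinates of \eqref{pair} by it proves (i).

Both first coordinates in \eqref{pair} stay away from zero in probability. Applying the continuous map $(x,v)\mapsto x/(|x|+\sqrt v)$ shows that $\cT_n$ is asymptotically standard normal exactly when $\sum Y_t/(\sum Y_t^2)^{1/2}$ is. By (i), (F1) and (F2), each of the first two statements in (ii) is equivalent to $\max Y_t^2/\sum Y_t^2\to_p0$. The third is equivalent to $\max|\xi_t|/V_n\to_p0$. It remains to compare these two conditions.

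Markov's inequality gives $\sum Y_t^2=O_p(V_n^2)$. It also shows that the terms with $|b_t^\dagger|\le\delta$ carry more than half of $\sum\xi_t^2$ with probability at most $2\PP(|b_1|\le\delta)$. So $V_n^2=O_p(\sum Y_t^2)$. At the first index maximizing $|\xi_t|$, the coefficient $b_t^\dagger$ has the law of $b_1$, which is a.s.\ nonzero. Thus $\max|Y_t|=o_p(V_n)$ implies $\max|\xi_t|=o_p(V_n)$. The converse follows from
\[
\max|Y_t|\le L\max|\xi_t|+\Big\{\sum(b_t^\dagger\xi_t)^21(|b_t^\dagger|>L)\Big\}^{1/2}+o_p(V_n)
\]
on letting $n\to\infty$ and then $L\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{boot}]
We use the conventions \eqref{conv} when the mean is infinite. Relation \eqref{orth} still holds then, since the $\lambda$-column of $A_0$ is $\mu_D$.

\emph{Step 1: estimated quantities.} Assumption \ref{A6}, consistency and the ergodic theorem give $n^{-1}\sum\|\wh X_t-X_t\|^2\to_p0$; for an infinite mean we also use $\wh\lambda_n\to_p\infty$. So the quadratic Wasserstein distance $d_n$ between the empirical law of the $\wh X_t$ and the law of $X_1$ is $o_p(1)$.

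Suppose the mean is finite. If $\|\wh\theta_n-\theta_0\|\le\delta$, then
\[
\{\eta_t(\wh\theta_n)-\eta_t\}^2\le(1+\eta_t^2)\sup_{\|\theta-\theta_0\|\le\delta}\{(r_t-1)^2+\tau_t^2\}.
\]
The mean of the supremum tends to zero with $\delta$. Lemma \ref{bounds}(i) and \eqref{init} give $\sum(\wh\eta_t-\eta_t)^2=o_p(V_n^2)$. For an infinite mean, the same argument and $\wh l_n\to_p0$ give $\sum(\wh\eta_t-\eta_t/\Gamma_n)^2=o_p(V_n^2)$, while $\sum\{h(\eta_t/\Gamma_n)-np_t\}^2=o(n)$ by \eqref{small}. In both cases
\begin{equation}\label{res}
\E\|G_1^\dagger\|^2\sum\{k(\wh\eta_t)-\zeta_t\}^2+\sum\{h(\wh\eta_t)-1-\xi_t\}^2=o_p(V_n^2).
\end{equation}

\emph{Step 2: coupling.} Let $\cA_n$ be generated by the order statistics of the $|\eta_t|$ in case (a), and let $\cA_n=\cE_n$ in case (b). Then $V_n$ is $\cA_n$-measurable. Given the series,
\[
S_n^\ddagger=\sum(\epsilon_tG_t^\dagger\zeta_t+D_t^\dagger\xi_t)
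\]
has the conditional law of $S_n^\dagger$ given $\cA_n$. By \eqref{orth}, each summand of $JS_n^\ddagger$ has $\PP^*$-mean zero. The first-order conditions for $\lambda$ and $m$ give $\E^*S_n^*=0$ with probability tending to one. Couple $\wh X_{I_t}$ and $X_t^\dagger$ optimally, independently over $t$. By independence and \eqref{res},
\[
\E^*\|S_n^*-(S_n^\ddagger-\E^*S_n^\ddagger)\|^2\le2d_n^2\sum\|z(\wh\eta_t)\|^2+o_p(V_n^2)=o_p(V_n^2).
\]
In particular $\E^*\|S_n^*\|^2=O_p(V_n^2)$. Together with Theorem \ref{main} or \ref{infinite}, this shows that the following three laws are within bounded Lipschitz distance $o_p(1)$ of each other:
\begin{itemize}
\item the $\PP^*$-law of $R\wh A_n^{-1}S_n^*/V_n$;
\item the $\PP^*$-law of $RA_0^{-1}S_n^\ddagger/V_n$;
\item the conditional law of $nR(\wh\theta_n-\theta_0)/V_n$ given $\cA_n$.
\end{itemize}

\emph{Step 3: continuity.} For each coordinate of the second law, the largest mass of an interval of length $\delta$ tends to zero in probability as $n\to\infty$ and then $\delta\to0$. If $\E\eta_t^2<\infty$, this follows from Lindeberg's theorem and regularity. Otherwise $V_n^2/n\to\infty$; for an infinite mean, use \eqref{small} and $\sum p_t=1$. The terms involving $\zeta_t$ are then negligible, and Lemma \ref{anti} applies.

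Let $F_n$ be the conditional distribution function of $T_n=n\|R(\wh\theta_n-\theta_0)\|_\infty$ given $\cA_n$, and let $F_n^*$ be the $\PP^*$-distribution function of $\|R\wh A_n^{-1}S_n^*\|_\infty$. The continuity just shown and Step 2 imply that $\sup_x|F_n^*(x)-F_n(x)|$ and the largest jump of $F_n$ are both $o_p(1)$. By the conditional probability integral transform, $\pi_n(R\theta_0)=1-F_n(T_n)+o_p(1)$ is asymptotically uniform. The remaining claims follow from $\E^*\|S_n^*\|^2=O_p(V_n^2)$ and $V_n=o_p(n)$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{imposs}]
For a symmetric law $Q$ of $y_t$, the scale $\sigma(Q)$ solves $\int h(y/\sigma)dQ=1$. We construct laws $Q_j$ with bounded support and $\sigma(Q_j)=2-2^{-j}$, starting from any such $Q_1$. Given $Q_j$, choose $n_j>n_{j-1}$ with $Q_j^{n_j}(U_{n_j}\ge2)<1/j$. Put $\delta_j=2^{-j}/n_j$, and obtain $Q_{j+1}$ from $(1-\delta_j)Q_j$ by adding mass $\delta_j/2$ at each of $\pm x_j$. Since $h$ is continuous and unbounded, $x_j$ can be chosen so that $\sigma(Q_{j+1})=2-2^{-j-1}$.

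The $Q_j$ converge in total variation to a symmetric law $Q$, and $\int h(y/2)dQ\le1$ by Fatou's lemma. Since $Q\ge\prod_{i\ge j}(1-\delta_i)Q_j$ for all $j$, we have $\int h(y/\sigma)dQ\ge1$ for every $\sigma<2$. Hence $\sigma(Q)=2$. Finally,
\[
Q^{n_j}(U_{n_j}\ge2)\le1/j+n_j\sum_{i\ge j}\delta_i\to0.\qedhere
\]
\end{proof}

\end{document}
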